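# Exact Dynamic DBSCAN over Hash Buckets for Every Density Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hash-based DBSCAN calls a point a core point if one of its hash buckets holds at least $k$ points, and clusters the core points by their collisions. The dynamic algorithm of Shin, Shomorony and Macgregor (2025) has update time linear in $k$, whereas its best statistical rate needs $k$ to be a power of the sample size $n$. We ask whether this dependence is necessary when the clusters must be maintained exactly. For arbitrary data in $\mathbb R^d$, the cost of an update is $\min\{k,n/k,2^d\}$ up to lower-order factors, and this is optimal for fast queries under the OMv conjecture. For i.i.d. data the dependence disappears. For every distribution and every oblivious schedule of insertions and deletions, our data structure has expected amortised update time $O(d\log n)+\operatorname{polylog}(n)$. With high probability it represents the exact clustering at all times and for all thresholds at once, so $k$ can be chosen at query time.

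## 1 INTRODUCTION

DBSCAN (Ester et al., 1996) selects the points that have many neighbours and groups them by connectivity. Ester et al. (1998) gave an incremental version. Gan and Tao (2017) obtained fast updates in fixed dimension by relaxing the radius in both steps.

To avoid an exponential dependence on the dimension, Esfandiari et al. (2021) replaced balls by the cells of randomly shifted grids. Shin et al. (2025) studied this approach under insertions and deletions. With $t=O(\log n)$ grids and threshold $k$, they state an update time of $O(t^2k(d+\log n))$. This is polylogarithmic for $k=O(\log n)$. Their near-optimal rate for a $\beta$-regular level set, however, is attained at $k\approx n^{2\beta/(2\beta+d)}$. Their deletion procedure also needs a repair, because it does not search for replacement edges (Appendix B).

The factor $k$ arises because one update can move a bucket across the threshold, changing the status of $k$ points. Can the same clusters be maintained exactly without paying for this? The question resembles connectivity under vertex switching. That problem has algorithms with polynomial update time (Chan et al., 2011), and polynomial cost is necessary under the OMv conjecture (Henzinger et al., 2015). Random data do not obviously help. A bucket with expected size $k$ crosses the threshold in about a $1/\sqrt k$ fraction of its updates, so direct maintenance can still cost about $\sqrt k$ per update.

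We answer the question for both kinds of data. For arbitrary data we give matching bounds of order $\min\{k,n/k,2^d\}$. Our main result concerns i.i.d. data, the model assumed by Shin et al. There we achieve polylogarithmic update time for all $k$ simultaneously. We assume nothing about the distribution, so any number of buckets may lie close to the threshold.

The idea is that bucket sizes drift slowly compared with their sampling error. A bucket that is noticeably fuller than another therefore stays fuller for a long time, and an edge bypassed through fuller buckets is unnecessary at every threshold. We show by a change of measure that few edges lack such a bypass. We borrow the filtering of edges through a random sample from Karger et al. (1995), and the amplification over sparser samples from Goemans and Vondrák (2006). The analysis also uses backwards analysis (Seidel, 1993) and exponential perturbations in the style of Kalai and Vempala (2005).

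## 2 PRELIMINARIES

The dataset $X$ is a multiset that starts empty and undergoes at most $n$ updates. The *schedule* specifies which updates are insertions and which earlier insertion each deletion undoes. In an *i.i.d. stream*, the schedule is fixed in advance and the inserted points are independent draws from a distribution $\mathcal F$. The algorithm knows neither the schedule nor $\mathcal F$.

We assume $2\le t\le n$. The notation $\tilde O$ hides a factor $(t\log n)^{O(1)}$ with an absolute exponent. *With high probability* (w.h.p.) means with failure probability at most $n^{-c}$, for any prescribed constant $c$.

### 2.1 Hash-Based DBSCAN

Fix the hash functions $h_i(x)=\lfloor (x+\eta_i\mathbf 1)/(2\varepsilon)\rfloor$ for $i\in[t]$, where $\eta_i\in[0,2\varepsilon)$. A *bucket* is a cell of one of these $t$ partitions, labelled by its index $i$. Every point lies in exactly $t$ buckets. Let $c_a(Y)$ be the number of points of $Y$ in bucket $a$, and write $c_a=c_a(X)$.

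**Definition 1** (Shin et al., 2025). A point is a *core point* at threshold $k$ if it lies in a bucket $a$ with $c_a\ge k$. The graph $H_k$ joins two core points whenever they share a bucket, of any size. The *clusters* are the components of $H_k$.

**Definition 2** (Incidence Graph). The bipartite graph $B(Y)$ has two vertices for every bucket, its *switch* and its *hub*. Switch $a$ is adjacent to hub $w$ if some point of $Y$ lies in both $a$ and $w$, where $a=w$ is allowed. At threshold $k$, switch $a$ is *on* if $c_a\ge k$.

Each point gives rise to $t^2$ edges, and we call it a *witness* of them. All paths below are simple.

**Lemma 1.** *Let $x\in a$ and $y\in b$, where $a$ and $b$ are on. Then $x$ and $y$ are in the same cluster if and only if $B(X)$ has a path from $a$ to $b$ whose switches are all on.*

*Proof.* The points of a bucket that is on form a clique of $H_k$, and these cliques cover the core points. Two of them intersect or are joined by an edge exactly when their switches have a common hub. ∎

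### 2.2 Dynamic Forests

Holm et al. (2001) maintain the components of a graph under edge insertions and deletions in $O(\log^2 n)$ amortised time, with $O(\log n)$ query time. They maintain a maximum spanning forest in $O(\log^4n)$ amortised time. If the forest is also stored in a dynamic tree (Sleator and Tarjan, 1983), we can decide in $O(\log n)$ time whether two vertices are connected by edges of weight at least $k$.

## 3 DYNAMIC ALGORITHM FOR ALL THRESHOLDS

Let $L=\lceil C_0\log n\rceil$ for a large constant $C_0$. Let $\tau=L^{-4}$, and let $K_0$ be the least power of two that is at least $L^6$.

For thresholds $k<K_0$, we maintain a maximum spanning forest of $B(X)$ in which edge $aw$ has weight $\min\{c_a,K_0\}$. For each power of two $K\in[K_0,n]$, a separate structure serves the thresholds $K\le k<2K$. We describe it now, with $m=\lceil\sqrt K/L\rceil$.

**Epochs and levels.** An epoch that starts with $s$ points lasts for $\lfloor\tau s\rfloor+1$ updates. Let $O$ be the set of these $s$ *old* points. Each switch receives a level, which is frozen for the epoch:

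$$
\ell_a=\begin{cases}-\infty & \text{if } c_a(O)<K/2 \quad(\textit{discarded}),\\ \lfloor c_a(O)/m\rfloor & \text{if } K/2\le c_a(O)\le 3K\quad(\textit{active}),\\ +\infty& \text{if } c_a(O)>3K\quad(\textit{solid}).\end{cases}
$$

Switch $b$ *dominates* an active switch $a$ if $\ell_b\ge\ell_a+2$. We order the switches by decreasing $c_a(O)$, breaking ties by name. We order the hubs by independent uniform priorities, drawn when first needed.

**Links.** Draw independent samples $Y_1,\dots,Y_L$ of $O$, each containing every old point independently with probability $1/(4L)$. With $\max\emptyset=-\infty$, set

$$\theta_w=\min_j\ \max\{\ell_b: bw\in B(Y_j)\}.$$

An edge $aw$ whose switch is not discarded is *low* if $\ell_a+2\le\theta_w$, and *high* otherwise. The *links* of a point set $Y$ are the following triples:

- $(a,w,w)$ for each low edge $aw$ of $B(Y)$;
- $(a,w,b)$ for each pair of high edges $aw,bw$ of $B(Y)$ in which $b$ precedes $a$.

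**Definition 3** (Bypass). A set $Y\subseteq O$ *bypasses* $(a,w,v)$ if $a$ is active and $B(Y)$ has a path from $a$ to $v$ whose first hub precedes $w$ and whose interior switches all dominate $a$. A link is *kept* unless all of $Y_1,\dots,Y_L$ bypass it.

**The sparse graph.** We maintain a maximum spanning forest of a multigraph $G$ with two kinds of edges.

- Each kept link $(a,w,v)$ of $X$ gives an edge $av$. Its weight is the minimum of $2K$ and the current counts of those endpoints that are switches.
- Each hub has a *tether* of weight $2K$ to its first non-discarded neighbour in $B(X)$, if it has one.

```
Algorithm 1 (one scale K)

NewEpoch()
    Fix the levels and orders, and draw Y_1, ..., Y_L.
    Test all links of X. Build G and its maximum spanning forest.

AddPoint(x), DeletePoint(x)
    Update the t bucket counts and the t^2 witness counts.
    For each edge of B(X) that appears or disappears,
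        update its links and the tether of its hub,
        testing any link not yet tested in this epoch.
    For each bucket a of x for which min(c_a, 2K) changed,
        reweight the kept links with endpoint a.
    If the epoch has ended, call NewEpoch().

SameCluster(x, y, k)
    Let a and b be the fullest buckets of x and y.
    Return true if c_a >= k, c_b >= k, and a and b are
        connected in G by edges of weight at least k.
```

**Testing a link.** Fix a sample $Y_j$. Let $B_\ell$ be the subgraph of $B(Y_j)$ induced by all hubs and the switches of level at least $\ell$. We insert the switches by decreasing level into a union–find structure with union by size and time stamps. The component of any vertex in any $B_\ell$ can then be found in $O(\log n)$ time. We also build two kinds of tables.

- For active $b$ and $\ell\in\{\ell_b+1,\ell_b+2\}$, table $T(b,\ell)$ lists the components of $B_\ell$ that contain both a switch and a hub adjacent to $b$ in $B(Y_j)$. It records the earliest such hub in each. Write $\kappa_{b,j}=|T(b,\ell_b+2)|$.
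- For each pair of switches with high edges to a common hub in $B(Y_j)$, a second table records the earliest such hub.

To test $(a,w,v)$ with $a$ active, put $\ell=\ell_a+2$. If $v$ is a vertex of $B_\ell$, we look up its component in $T(a,\ell)$ and compare the recorded hub with $w$.

Otherwise $v$ is a switch of level $\ell-1$ or $\ell-2$, and the interior of a bypass lies in one component of $B_\ell$. If that component contains a switch, we find it by scanning $T(a,\ell)$ and looking up each entry in $T(v,\ell)$. If not, it is a single hub $w'$ with $\theta_{w'}<\ell$. Then $aw'$ and $vw'$ are high, and the second table decides the test.

A test against $Y_j$ therefore takes $O((1+\kappa_{a,j})\log n)$ time.

## 4 THEORETICAL RESULTS

In Sections 4.1–4.3 the input is an i.i.d. stream. Fix a scale $K$ and an epoch, and let $Z$ consist of all points present at some time in the epoch. The index sets of $O$ and $Z$ depend only on the schedule. If $s<K/2$, every switch is discarded and no bucket reaches size $K$ during the epoch. We therefore assume $s\ge K/2$.

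The following concentration bound is proved in Appendix A. Put $p_a=\mathcal F(a)$ and $\mu_a=sp_a$. Call a set $I$ of points *typical* if every bucket $a$ satisfies

$$\big|c_a(I)-|I|p_a\big|\le\sqrt{L|I|p_a}+L.$$

**Lemma 2.** *Let $I\subseteq Z$ be chosen independently of the locations of the points, with $|I\triangle O|\le6\tau s$. Then w.h.p. $I$ and $O$ are typical, and*

1. *$\big|\frac{s}{|I|}c_a(I)-c_a(O)\big|\le m/4$ whenever $\mu_a\le 8K$;*
2. *$c_a(I)>3K$ and $c_a(O)>3K$ whenever $\mu_a>8K$.*

### 4.1 Time Complexity

**Theorem 1.** *On any i.i.d. stream, AddPoint and DeletePoint take $O(td)+(t\log n)^{O(1)}$ expected amortised time, summed over all scales. SameCluster takes $O(t+\log n)$ time on stored points.*

The proof rests on the following proposition, which we establish in Section 4.3.

**Proposition 1.**

1. *W.h.p. every hub has at most $D=\tilde O(1)$ high edges in $B(Z)$.*
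2. *Let $P$ be the number of kept links of $Z$ whose first entry is active. Then $\mathbb E\big[P+\sum_{a,j}\kappa_{a,j}\big]=\tilde O(s/K)$.*

*Proof of Theorem 1.* Locating the buckets of a point takes $O(td)$ expected time, once for all scales. In the structure for $k<K_0$, a switch is reweighted only when it has at most $tK_0$ edges, so an update costs $\tilde O(1)$.

At scale $K$ the work is always polynomial in $n$, so we may ignore the failure events of Lemma 2 and Proposition 1(1). Each active bucket then contains $O(K)$ points of $Z$. There are three costs in an epoch.

- *Building and updating links.* The initial links and all tables have size $\tilde O(s)$. Each update changes $O(t^2D)$ links and tethers. The total is $\tilde O(s)$.
- *Testing.* An active switch is the first entry of $O(tKD)$ links of $Z$, and there are at most $2ts/K$ active switches. All tests together cost $\tilde O(s+K\sum_{a,j}\kappa_{a,j})$.
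- *Reweighting.* By Lemma 2, solid buckets stay above $2K$ and cause no work. Each active bucket is updated $O(K)$ times. A link with an active endpoint has an active first entry, so the cost is $\tilde O(KP)$.

By Proposition 1(2), the expected cost of the epoch is $\tilde O(s)$. Every complete epoch has more than $\tau s$ updates, and for the last epoch $s$ is at most the number of earlier updates. Summing over the $O(\log n)$ scales gives the update time. A query reads $2t$ counts and makes one forest query. ∎

**Remark 1** (Comparison to Shin et al., 2025). For $t=O(\log n)$, the update time is $O(d\log n)+\operatorname{polylog}(n)$, whatever the threshold. The core points are exactly theirs, so statistical guarantees for that set apply unchanged, including at $k\approx n^{2\beta/(2\beta+d)}$.

### 4.2 Correctness of Dynamic Updates

**Theorem 2.** *On any i.i.d. stream, w.h.p. the following holds at all times and for all $x,y\in X$ and $k\in[n]$: SameCluster$(x,y,k)$ returns true if and only if $x$ and $y$ lie in the same component of $H_k$.*

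The samples may contain points that have since been deleted. We first show that this does no harm. Let $O^*$ consist of the old points that survive the epoch.

**Lemma 3.** *W.h.p. $O^*$ bypasses every link of $Z$ that is not kept, and every hub $w$ with $\theta_w>-\infty$ has a neighbour of level at least $\theta_w$ in $B(O^*)$.*

*Proof.* Relabel the old points by a uniformly random permutation. Condition on the relabelled sequence, the new points and the hub order. The levels are now fixed, while $O^*$ is a uniformly random subset of a fixed size, which is at least $s/2$.

Consider an increasing property of subsets of $O$, and let $q$ be the probability that one sample has it. If $q<1/2$, all $L$ samples have it with probability at most $2^{-L}$. If $q\ge1/2$, the union of $L$ independent samples has it with probability at least $1-2^{-L}$. This union is uniform given its size, and its size is at most $s/2$ except with probability $e^{-\Omega(s)}$. Hence $O^*$ has the property w.h.p.

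In either case, w.h.p. $O^*$ has the property if all the samples do. Now take a union bound over the polynomially many properties "bypasses $(a,w,v)$" and "gives $w$ a neighbour of level at least $\ell$". ∎

*Proof of Theorem 2.* For $k<K_0$, apply Lemma 1. Otherwise let $K\le k<2K$. Assume Lemma 3, and Lemma 2 for every dataset occurring in the epoch. Then discarded switches are off and solid switches are on. If an active $b$ dominates $a$, then $c_b(O)>c_a(O)+m$, so $c_b>c_a$ throughout the epoch. Consequently,

$$\text{if $a$ is on and $b$ dominates $a$, then $b$ is on.}\tag{1}$$

By Lemma 3, the tether of a hub $w$ ends at a switch of level at least $\theta_w$. Hence

$$\text{if $aw$ is low and $a$ is on, then the tether of $w$ ends at a switch that is on.}\tag{2}$$

Let $G_k$ consist of the edges of $G$ of weight at least $k$. Consider a path in $G_k$ between two switches that are on. Each hub has only one tether, so each passage through a hub uses a low edge. By (2), every switch on the path is on. Consecutive switches share a hub in $B(X)$. By Lemma 1, a positive answer is therefore correct.

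For the converse, let $a$ and $b$ be on and share a hub $w$ in $B(X)$, with $b$ preceding $a$. We show that they are connected in $G_k$ by induction on the position of $a$, and then on the position of $w$. The outer hypothesis says that any two switches that precede $a$, are on and share a hub are connected in $G_k$.

If $aw$ is high, then so is $bw$, and we consider the link $(a,w,b)$. If $aw$ is low, we consider $(a,w,w)$.

Suppose the link is kept. In the first case we are done. In the second, $a$ is connected through $w$ to the end $u$ of the tether. The switch $u$ is on by (2), and it equals or precedes $b$. The outer hypothesis connects $u$ to $b$.

Suppose the link is not kept. By Lemma 3, $B(X)$ contains a bypass $a,w',u,\dots$ with $w'$ preceding $w$. Each of its switches other than $a$ equals $b$ or dominates $a$, so it precedes $a$ and is on by (1). The inner hypothesis connects $a$ to $u$. The outer hypothesis connects $u$ to the last switch of the bypass. That switch equals $b$ or shares $w$ with $b$, and the outer hypothesis applies once more. ∎

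### 4.3 Sparsity of the Maintained Graph

There are two difficulties in proving Proposition 1. The same points determine both the graph and the levels, and the counts of overlapping buckets are dependent. We resolve the first by thinning and the second by a change of measure.

#### 4.3.1 Setup

Call a bucket *medium* if $K/4\le\mu_a\le8K$, and *large* if $\mu_a>8K$. There are at most $N=4ts/K$ buckets of these two kinds. The *score* of a medium bucket with respect to a set $I$ is $\sigma^I_a=\frac{s}{|I|}c_a(I)$. The large buckets receive the fixed scores $10K,20K,30K,\dots$, whatever $I$ is.

Fix $j,j'\in[L]$, possibly equal. Draw $J\sim\operatorname{Bin}(|Z|,\tau)$ and *mark* $J$ points of $Z$ without looking at their locations, taking the points of $Y_j\cap Y_{j'}$ first. Let $W$ be the set of unmarked points. Each marked point retains each of its $t^2$ edges independently with probability $t^{-2}$. Let $E=E_{jj'}$ consist of the retained edges whose switch is medium or large. This construction has two properties.

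**(A)** Relabel $Z$ uniformly at random and condition on the relabelled sequence. Then $\sigma^Z$ is fixed, and the points are marked independently with probability $\tau$. Indeed, the marked set is now a uniform subset of size $J$.

**(B)** Given the marked indices, the marked points and $E$, the set $W$ is an i.i.d. sample from $\mathcal F$.

The hub order is independent of all these objects.

Since $\tau s\ge L^2/2$, w.h.p. $J\le4\tau s\le|Y_j\cap Y_{j'}|$. Together with Lemma 2, this shows that the following *good event* holds w.h.p.

- $J\le 4\tau s$, $E\subseteq B(Y_j\cap Y_{j'})$, and $W$ is typical.
- $\sigma^Z$ and $\sigma^W$ are within $m/4$ of $\sigma^O$ in every coordinate, and medium scores are at most $9K$.
- Active switches are medium, solid switches are medium or large, and large switches are solid.

On this event,

$$\text{if $a$ is active and }\sigma^O_v\ge\sigma^O_a+2m,\text{ then $v$ dominates $a$.}\tag{3}$$

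All the quantities we count are polynomial in $n$, so the complement of the good event contributes $o(1)$ to their expectations.

#### 4.3.2 Lifting Scores and Counting Wedges

The next lemma says that raising a few scores by $4m$ is cheap, however the buckets overlap.

**Lemma 4.** *Let $W$ be an i.i.d. sample of size $s'\in[s/2,2s]$, and let $1\le r\le L$. There is a random score vector $\rho^{(r)}$, with almost surely distinct coordinates, that has the following property. Let $S$ be any set of $r$ medium buckets. Let $\mathcal A$ be any measurable set of score vectors that is closed under raising coordinates in $S$ and lowering the other medium coordinates. Then, with $C_1=4e^8$,*

$$\Pr[\,W\text{ is typical and }\sigma^W+4m\mathbf 1_S\in\mathcal A\,]\le(C_1t)^r\Pr[\rho^{(r)}\in\mathcal A].$$

It is essential that $\rho^{(r)}$ does not depend on $S$.

*Proof.* Let the $\xi_a$ be independent exponential variables with mean $4tm$. For a sequence $U$ of $s'+16mr$ points, put $\rho_a(U)=\frac{s}{s'}c_a(U)-\xi_a$ for medium $a$, and leave the large scores unchanged. Define $\rho^{(r)}=\rho(U)$ for an i.i.d. sequence $U$.

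Given $S$, form $W'$ by adding to $W$, for each $a\in S$, $16m$ independent points from $\mathcal F(\cdot\mid a)$, and then shuffling. Before the noise is subtracted, each score in $S$ has risen by at least $8m$. The increases of all scores sum to at most $32tmr$.

Condition on $W$ and $W'$. With probability at least $e^{-8r}$, the noise is at least the increase in every medium coordinate outside $S$. Independently, with probability at least $(1-e^{-1/t})^r\ge(2t)^{-r}$, we have $\xi_a\le4m$ for all $a\in S$. When both happen, $\sigma^W+4m\mathbf 1_S\in\mathcal A$ implies $\rho(W')\in\mathcal A$.

It remains to compare $W'$ with $U$. The added points can be assigned distinct positions in at least $(s')^{16mr}$ ways. Averaging over these assignments shows that the density of $W'$ with respect to $U$ is at most

$$\prod_{a\in S}\left(\frac{c_a(W')}{s'p_a}\right)^{16m}.$$

If $W$ is typical, then $c_a(W')\le s'p_a+\sqrt{Ls'p_a}+L+16mr$. Since $s'p_a\ge K/8$ and $mr\le2\sqrt K$, each ratio is at most $1+O(\sqrt{L/K})$. Its $16m$-th power is at most $\exp(O(L^{-1/2}))\le2$. Hence

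$$\Pr[W\text{ is typical and }\rho(W')\in\mathcal A]\le2^r\Pr[\rho^{(r)}\in\mathcal A].$$

Multiplying the three factors proves the lemma. ∎

A *wedge* $(a,w,u)$ consists of two edges $aw$ and $uw$, where $a$ is medium and $u\ne a$ is medium or large.

**Definition 4** (Exposed Wedge). For scores $\sigma$ and a margin $g\ge0$, the wedge $(a,w,u)$ is *$(\sigma,g)$-exposed* in $E$ if

1. no neighbour $v\notin\{a,u\}$ of $w$ in $E$ has $\sigma_v\ge\sigma_u+g$; and
2. $E\cup\{uw\}$ has no path from $a$ to $w$ whose first hub precedes $w$ and whose interior switches $v\neq u$ all have $\sigma_v\ge\min\{\sigma_a,\sigma_u\}+g$.

The wedge need not belong to $E$. Exposure is preserved by deleting edges of $E$ and by adding $aw$ or $uw$. It is also preserved by raising $\sigma_a$ or $\sigma_u$ and by lowering the other scores. Finally, if $\|\sigma-\sigma'\|_\infty\le m/2$, then a $(\sigma,g)$-exposed wedge is $(\sigma',g+m)$-exposed.

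**Lemma 5.** *Fix $E$ and a score vector $\rho$ with distinct coordinates. Over the random hub order, the expected number of wedges that belong to $E$ and are $(\rho,0)$-exposed in $E$ is $O(N\log n)$.*

*Proof.* Ignore isolated hubs, so that at most $tn$ remain. Let $F_i$ be the forest that Kruskal's algorithm builds from the edges at the first $i$ hubs. Edges are scanned by decreasing score of their switch, with ties broken by name. Then $F_i$ depends only on the set of these $i$ hubs, and $\sum_w(\deg_{F_i}(w)-1)\le N$, where the sum is over that set. The $i$-th hub $w$ is uniform in the set, so

$$\mathbb E[\deg_{F_i}(w)-1]\le N/i.$$

The edge from $w$ to its highest neighbour belongs to $F_i$. If another edge $vw$ is rejected, there is a path from $v$ to $w$ whose first hub precedes $w$ and whose interior switches have scores above $\rho_v$.

Let $(a,w,u)$ belong to $E$ and be exposed. If $\rho_a<\rho_u$, condition 1 says that $u$ is the highest neighbour of $w$, and condition 2 forces $aw\in F_i$. There are at most $\deg_{F_i}(w)-1$ such wedges.

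If $\rho_a>\rho_u$, then $a$ and $u$ are the two highest neighbours of $w$, so there is at most one such wedge. In this case $uw\in F_i$. Otherwise the path that rejects $uw$ would enter $w$ from $a$. Reversing its part between $u$ and $a$ and appending $uw$ would then violate condition 2.

Thus $w$ carries at most $2(\deg_{F_i}(w)-1)$ exposed wedges. Summing over $i$ proves the lemma. ∎

#### 4.3.3 Proof of Proposition 1

*Part 1.* Put $D'=\lceil2C_1t\rceil L$ and $D=8t^3D'/\tau$. Suppose that a hub $w$ has at least $D$ high edges in $B(Z)$. Then $\theta_w<\infty$. Let $Y_j$ attain the minimum that defines $\theta_w$, take $E=E_{jj}$, and assume the good event. No neighbour of $w$ in $E$ is solid, so all of them are medium. Moreover, for every such neighbour $v$ and every high edge $bw$, the definition of $\theta_w$ gives $\sigma^O_v<\sigma^O_b+2m$.

Let $A$ consist of the $D$ medium or large neighbours of $w$ in $B(Z)$ with the greatest $\sigma^Z$. Each $a\in A$ has $\sigma^Z_a\ge\sigma^Z_b$ for some high edge $bw$. Therefore

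$$\sigma^W_v<\sigma^W_a+4m\quad\text{for all $a\in A$ and all neighbours $v$ of $w$ in $E$.}\tag{4}$$

A point witnesses at most $t$ edges at $w$, so we can choose $D/t$ edges between $A$ and $w$ with distinct witnesses. By (A), each witness retains its edge independently with probability $\tau/t^2$. By a Chernoff bound and a union bound over $w$ and $j$, w.h.p. at least $D'$ members of $A$ are neighbours of $w$ in $E$.

Call a set $S$ of $L$ medium neighbours of $w$ in $E$ *leading* if, under $\sigma^W+4m\mathbf 1_S$, its members score higher than all the other neighbours. By (4), there are at least $\binom{D'}{L}\ge(2C_1t)^L$ leading sets.

On the other hand, condition as in (B). Under $\rho^{(L)}$, at most one set of $L$ neighbours scores higher than all the others. Lemma 4 therefore bounds the expected number of leading sets, counted only when $W$ is typical, by $(C_1t)^L$. By Markov's inequality, the situation above has probability at most $2^{-L}$ for each hub of $E$. A union bound over these hubs and over $j$ proves part 1.

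*Part 2.* Assume the good event. We first map each object being counted to a wedge of $B(Z)$ that is $(\sigma^O,2m)$-exposed in some $E_{jj'}$.

Consider a kept link $(a,w,b)$ with $a$ active and $b$ a switch. Some $Y_j$ does not bypass it. Since $aw$ is high, there is a $j'$ such that no neighbour of $w$ in $B(Y_{j'})$ dominates $a$. Take $u=b$, and note that $\sigma^O_u\ge\sigma^O_a$. Condition 1 follows from (3). By (3) again, a path violating condition 2 must enter $w$ from $u$. Its part from $a$ to $u$ would then be a bypass in $B(Y_j)$, which is impossible.

Next consider a kept link $(a,w,w)$ with $a$ active, or an entry of $T(a,\ell_a+2)$ with earliest hub $w$. In both cases some $Y_j$ gives $w$ a neighbour that dominates $a$, but does not bypass $(a,w,w)$. Let $u$ be such a neighbour with the greatest $\sigma^O$, and take $j'=j$. Condition 1 follows from (3) and the choice of $u$. A path violating condition 2 would lie in $B(Y_j)$ and be a bypass.

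These maps show that $P+\sum_{a,j}\kappa_{a,j}$ is at most three times the number of $(\sigma^O,2m)$-exposed wedges of $B(Z)$, summed over $j$ and $j'$. Fix $j$ and $j'$. Each such wedge is also $(\sigma^Z,3m)$-exposed.

We now pass from wedges of $B(Z)$ to wedges of $E$. Condition as in (A) and on the hub order, but not on the good event. Fix a wedge $\omega$ of $B(Z)$ and a witness for each of its two edges. The witnesses may coincide. Let $E^-$ consist of the edges of $E$ retained by the other points. If $\omega$ is exposed in $E$, it is exposed in $E^-$. Independently of $E^-$, the witnesses retain exactly the edges of $\omega$ with probability at least $1/\Lambda$, where $\Lambda=(4t^2/\tau)^2$. Hence

$$\P\!\left[\omega\text{ is $(\sigma^Z,3m)$-exposed in }E\right]\le\Lambda\,\Pr\!\left[\omega\subseteq E\text{ and $\omega$ is $(\sigma^Z,3m)$-exposed in }E\right],$$

where both sides are conditional probabilities. On the good event, the wedges on the right are $(\sigma^W,4m)$-exposed. It remains to count these.

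Let $(a,w,u)$ be $(\sigma^W,4m)$-exposed. If $u$ is medium, the wedge is $(\sigma^W+4m\mathbf 1_{\{a,u\}},0)$-exposed by definition. If $u$ is large, it is $(\sigma^W+4m\mathbf 1_{\{a\}},0)$-exposed, because the score of $u$ is more than $4m$ away from every other score and exceeds that of $a$.

Condition as in (B) and on the hub order, and apply Lemma 4 to each wedge of $E$, with $r=2$ or $r=1$. Sum over the wedges, average over the hub order, and apply Lemma 5 to $\rho^{(1)}$ and $\rho^{(2)}$. The expected number of these wedges is $O(t^2N\log n)$. Altogether,

$$\mathbb E\Big[P+\sum_{a,j}\kappa_{a,j}\Big]=O(L^2\Lambda t^2N\log n)=\tilde O(s/K).\qquad∎$$

### 4.4 Arbitrary Data

We finally show that some assumption on the data is necessary, even for a single threshold. In the OMv problem, an $n\times n$ Boolean matrix $M$ is given and $n$ vectors $v$ arrive one at a time. Each Boolean product $Mv$ must be returned before the next vector arrives. The *OMv conjecture* (Henzinger et al., 2015) states that no algorithm with error probability $1/3$ does this in total time $O(n^{3-\delta})$ for a constant $\delta>0$.

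**Theorem 3.** *Fix $k\le n$ and put $\Delta=\min\{k,n/k,2^d\}$.*

1. *On arbitrary data, the components of $H_k$ can be maintained exactly in $O(td+t^3\Delta\log^2n)$ expected amortised update time, with $O(t+\log n)$ query time.*
2. *Fix $0<\gamma<1$. Suppose that $\Delta\ge n^\gamma$, that $d,t\le\operatorname{polylog}(n)$, and that each of $[0,\varepsilon)$ and $[\varepsilon,2\varepsilon)$ contains some shift $\eta_i$. Under the OMv conjecture, no bounded-error algorithm has amortised update time $O(\Delta^{1-\gamma})$ and query time $O(\Delta^{\gamma/4})$.*

Uniformly random shifts satisfy the condition in part 2 with probability $1-2^{1-t}$.

*Proof of part 1.* We use the better of two structures. Both are correct by Lemma 1.

The first maintains connectivity in $B(X)$ without the edges of the switches that are off. An update changes at most $t^2$ edges directly and turns at most $t$ switches on or off. Such a switch has at most $k$ points, and its cube meets at most $2^d$ cubes of each grid. Its degree is therefore at most $t\min\{k,2^d\}$.

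The second makes a bucket a *candidate* when its count reaches $k$, and revokes this when its count falls below $k/2$. There are at most $2tn/k$ candidates. We store the candidates adjacent to each hub, and the number of common hubs of each pair of candidates. We maintain connectivity among the switches that are on, joining two of them when this number is positive.

Changing one edge of $B(X)$, or turning one switch on or off, takes $O(tn/k)$ operations. A change of candidacy involves at most $tk$ edges and follows at least $k/2$ updates to that bucket. The amortised total is $O(t^3n/k)$ operations per update. ∎

*Proof of part 2.* We realise in the grids a reduction of the kind that Henzinger et al. (2015) use for vertex switching. Scale so that $2\varepsilon=1$. On $\frac12\mathbb Z^d$, each $h_i$ is either the coordinatewise floor or the coordinatewise ceiling, and both occur.

Let $n_1$ be the largest power of two not exceeding $\Delta^{\gamma/2}$. Let $n_2+1$ be the largest power of two not exceeding $\Delta^{1-\gamma/2}/2$. Enumerate the binary strings of length $\log_2n_1$ as $\alpha_1,\dots,\alpha_{n_1}$, and those of length $\log_2(n_2+1)$ as $\beta_0,\dots,\beta_{n_2}$. Define

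$$x_i=(\alpha_i,\mathbf 0,0),\qquad y_j=(\mathbf 1,\beta_j,1),\qquad e=(\mathbf 0,\mathbf 0,1).$$

These vectors use at most $d$ coordinates, and we set any others to zero. The midpoint of $x_i$ and $y_j$ has floor $x_i$ and ceiling $y_j$.

Given an $n_2\times n_1$ matrix $M$, insert

- for each $j$, the point $y_j$ and $k$ copies of $y_j+e/2$;
- the midpoint of $x_i$ and $y_j$ whenever $j=0$ or $M_{ji}=1$;
- copies of each $x_i$, until its floor bucket has $k-1$ points.

For large $n$ this is possible, since $n_2+1<k$, and it takes at most $n/2$ insertions. Every $y_j$ is a core point. The ceiling bucket of $y_j$ has at most $n_1+1<k$ points.

Given $v$, insert another copy of $x_i$ for each $i$ with $v_i=1$. A midpoint with floor $x_i$ is now a core point exactly when $v_i=1$. If $M_{ji}=v_i=1$, two midpoints connect $y_j$ to $y_0$. If $(Mv)_j=0$, the cluster of $y_j$ contains only $y_j$ and the copies of $y_j+e/2$. Thus $n_2$ queries compute $Mv$, after which we delete the extra copies.

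One instance handles $\lfloor n/(4n_1)\rfloor$ vectors within $n$ updates and is then rebuilt. The amortised cost per vector is

$$O(n_1\Delta^{1-\gamma}+n_2\Delta^{\gamma/4})=O(n_1n_2\Delta^{-\gamma/4}).$$

Split an $n\times n$ matrix into blocks of this size, and take majorities over $O(\log n)$ independent copies of each instance. This solves OMv in time $O(n^{3-\gamma^2/4}\operatorname{polylog}n)$, contradicting the conjecture. ∎

## 5 DISCUSSION

The cost of exact updates depends on the data model. With arbitrary data and $d\ge\log_2n$, it peaks at about $\sqrt n$ when $k=\sqrt n$, assuming the OMv conjecture. With i.i.d. data it is polylogarithmic for the entire hierarchy of thresholds. Theorems 1 and 2 use no geometry, so they hold for any $t$ fixed partitions, with $O(td)$ replaced by the cost of hashing.

Exactness here refers to the graph $H_k$, rather than to DBSCAN with Euclidean balls. The power of $\log n$ in Theorem 1 is large, and we have not implemented the algorithm. It would be useful to reduce this power and to allow distributions that drift over time.

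## A Proof of Lemma 2

Condition on the index sets, and for a set $U$ write $\delta_a(U)=c_a(U)-|U|p_a$. By Bernstein's inequality, a given bucket violates typicality with probability at most $2e^{-L/2}$. At most $tn^2$ buckets have $p_a\ge n^{-2}$. Any other bucket can violate typicality only by containing at least $L$ points, which has total probability at most

$$\sum_{a:\,p_a<n^{-2}}(np_a)^L\le tn^{2-L}.$$

Hence $I$, $O$, $I\setminus O$ and $O\setminus I$ are all typical w.h.p. This gives claim 2.

For claim 1, observe that

$$\frac{s}{|I|}c_a(I)-c_a(O)=\Big(\frac{s}{|I|}-1\Big)\delta_a(O)+\frac{s}{|I|}\big(\delta_a(I\setminus O)-\delta_a(O\setminus I)\big).$$

When $\mu_a\le8K$, the right side is $O(\tau\sqrt{LK}+\sqrt{\tau LK}+L)$. Since $\tau=L^{-4}$ and $K\ge L^6$, this is $O(\sqrt K/L^{3/2})$, which is at most $m/4$ for large $C_0$. ∎

## B Replacement Edges Are Necessary

Algorithm 2 of Shin et al. (2025) tries to link consecutive core points of each bucket in index order, and refuses links that close a cycle. When it unlinks a point, it tries only to link the predecessor and successor of that point in each bucket.

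Take $d=k=1$, $t=2$, $2\varepsilon=1$, and shifts $0$ and $1/2$. Insert $x_1=0.8$, $x_2=1.2$ and $x_3=0.9$ in this order. All three points collide under $h_2$, while only $x_1$ and $x_3$ collide under $h_1$. The forest receives $x_1x_2$ and $x_1x_3$, and it refuses $x_2x_3$.

Now delete $x_1$. It has no predecessor in either bucket, so no link is attempted. The points $x_2$ and $x_3$ end in different trees, although they are adjacent in $H_1$. Theorem 2 of that paper therefore fails as stated. Theorem 3(1) above supplies a correct replacement.
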